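# Uniform Trace and Log-Determinant Estimation over Linear Matrix Families via Shared Random Probes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many random probe vectors are needed to estimate the traces of all positive semidefinite matrices in a $D$-dimensional linear family at once. This question arises when a kernel or covariance model is trained against one fixed set of probes. Existing uniform bounds grow linearly in $D$. We prove that the Girard–Hutchinson estimator attains relative error $\varepsilon$ on the whole family, with probability $1-\delta$, from $O\big((\sqrt D+\log(1/\delta))/\varepsilon^2\big)$ probes. The bound does not depend on the size or conditioning of the matrices, and it is optimal up to a constant among all adaptive algorithms that query bilinear forms. Up to logarithmic factors, the same number of probes suffices for regularized log-determinants and effective degrees of freedom, although these are nonlinear in the parameters.

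## 1 Introduction

Stochastic trace estimation approximates the trace of a large matrix by an average of random quadratic forms. It is a standard tool for cross-validation (Girard, 1989; Hutchinson, 1990) and for likelihood-based training of Gaussian processes (Anitescu et al., 2012; Dong et al., 2017). In these applications the matrix depends on parameters that are being learned. A common model is

$$K(\theta)=\sum_{j=1}^D\theta_jA_j,\qquad K(\theta)\succeq0,\tag{1.1}$$

where $A_1,\dots,A_D\in\mathbb R^{p\times p}$ are symmetric and need not be positive semidefinite. Model (1.1) covers semidefinite kernel learning (Lanckriet et al., 2004), multi-output kernels with free output covariances, and matrices with a prescribed sparsity pattern.

Given independent probes $x_1,\dots,x_n\in\mathbb R^p$, the Girard–Hutchinson estimator of $\operatorname{tr}M$ is

$$\widehat\tau_n(M)=\frac1n\sum_{i=1}^nx_i^\top Mx_i.\tag{1.2}$$

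For one positive semidefinite matrix, $O(\log(1/\delta)/\varepsilon^2)$ probes give relative error $\varepsilon$ with probability $1-\delta$. This guarantee is lost when the probes are drawn once and $\theta$ is then optimized, because the optimizer can overfit the probes. One needs the uniform guarantee

$$\big|\widehat\tau_n(f(K))-\operatorname{tr}f(K)\big|\le\varepsilon\operatorname{tr}f(K)\quad\text{for all }K\text{ in the model}.\tag{1.3}$$

The main cases are $f(x)=x$, $f(x)=x/(1+x)$ and $f(x)=\log(1+x)$.

For $f(x)=x$, standard arguments give (1.3) with $n$ of order $\min\{D,p\}/\varepsilon^2$. To our knowledge, no better bound was known for general families of the form (1.1). We show that the correct order is $\sqrt D/\varepsilon^2$, and we prove a matching lower bound for adaptive algorithms. We then extend the upper bound, with additional logarithmic factors, to a class of functions that contains the other two cases.

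The main geometric fact is that the positive semidefinite matrices of trace at most one in any $D$-dimensional subspace have Gaussian width $O(D^{1/4})$. To prove it, we split the coordinates into two blocks. The width is bounded in terms of the fluctuation of one diagonal block, and that fluctuation is bounded in terms of the width. The two inequalities are then solved together.

Section 2 discusses earlier work and Section 3 describes the algorithm. The results are stated in Section 4 and proved in Section 5, with the technical lemmas deferred to the appendices. Section 6 concludes.

**Notation.** We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $\|A\|_2$, $\|A\|_F$, $\|A\|_*$ for the spectral, Frobenius and nuclear norms. A standard Gaussian matrix has independent $N(0,1)$ entries. The covariance of a random matrix is that of its vector of entries. The letters $C,c$ denote positive absolute constants that may change from line to line. Throughout,
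$$a=\lceil\sqrt D\rceil,\qquad\psi(x)=\sqrt x+x,\qquad F(K)=K(I+K)^{-1}.$$

## 2 Related Work

For a single matrix, the estimator (1.2) was analyzed by Avron and Toledo (2011) and Roosta-Khorasani and Ascher (2015). Wimmer et al. (2014) showed that its sample size is optimal for quadratic form queries. Meyer et al. (2021) improved the dependence on $\varepsilon$ by using full matrix-vector products.

Two kinds of guarantees are available for parameter-dependent matrices. The first controls the error integrated over the parameter (Matti et al., 2025), which does not protect against optimization over that parameter. The second is uniform and uses nets or generic chaining (Saibaba and Ipsen, 2025). It allows nonlinear dependence on the parameters, and the resulting dimension dependence is linear. The chaos inequality of Krahmer et al. (2014) reduces uniform estimation to a covering problem in spectral norm. We use this inequality for nonlinear $f$ and supply the covering estimates.

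A square root of the dimension also occurs in other problems. Barvinok (1995) and Pataki (1998) showed that a feasible semidefinite program with $D$ equations has a solution of rank $O(\sqrt D)$. This yields $O(\sqrt D)$ exact probes for a *known* family. Our probes are drawn without looking at the family. Amsel et al. (2025) approximate one unknown matrix by a member of a known $D$-dimensional family from $\widetilde O(\sqrt D)$ matrix-vector products, which is a different task from (1.3).

Several ingredients of our proof have precedents. The sum of squares of an orthonormal matrix basis was used by Barvinok and Rudelson (2022) to study quadratic equations. Lemma A.1 is a dependent-entry bound in the spirit of Latała (2005), and related estimates appear in Bandeira et al. (2023). Repeatedly halving a regularization parameter is a technique from spectral sparsification (Kapralov et al., 2014). The lower bound ends with a standard spiked covariance calculation, as in Berthet and Rigollet (2013).

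## 3 The Algorithm

We analyze the usual fixed-probe method. For concreteness, consider Gaussian process regression with responses $y\in\mathbb R^p$ and noise variance scaled to one. Up to an additive constant, twice the negative log marginal likelihood is

$$\ell(K)=y^\top(I+K)^{-1}y+\log\det(I+K).\tag{3.1}$$

---
**Algorithm 1** Training with Shared Probes

1. **Input:** responses $y$, a feasible set $\mathcal K$ of matrices of the form (1.1), and the number of probes $n$.
2. Draw $x_1,\dots,x_n$ once.
3. Define $\widehat\ell(K)=y^\top(I+K)^{-1}y+\widehat\tau_n(\log(I+K))$.
4. **Output:** a minimizer $\widehat K$ of $\widehat\ell$ over $\mathcal K$.
---

The quadratic forms in line 3 are usually evaluated by Lanczos quadrature (Ubaru et al., 2017). We treat them as exact and study the error caused by the probes. Since our bounds hold for all $K$ simultaneously, they apply to every iterate of any optimizer used in line 4.

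## 4 Main Theory

The upper bounds use two assumptions.

**Assumption 4.1.** $\mathcal L$ is a fixed linear space of real symmetric $p\times p$ matrices of dimension at most $D$, where $D\ge1$. We write $\mathcal L_+=\{K\in\mathcal L:K\succeq0\}$.

**Assumption 4.2.** The entries of $X=[x_1,\dots,x_n]$ are independent. They are either all standard Gaussian or all uniform on $\{-1,1\}$.

Assumption 4.1 places no condition on a basis of $\mathcal L$. Affine families are covered by increasing $D$ by one.

**Theorem 4.3.** Under Assumptions 4.1 and 4.2, let $\varepsilon,\delta\in(0,1)$ and suppose

$$n\ge C\,\frac{\sqrt D+\log(1/\delta)}{\varepsilon^2}.\tag{4.1}$$

Then, with probability at least $1-\delta$,
$$|\widehat\tau_n(K)-\operatorname{tr}K|\le\varepsilon\operatorname{tr}K\quad\text{for all }K\in\mathcal L_+.$$

For the lower bound, the matrices $A_j$ in (1.1) are unknown. A *bilinear query* submits $u,v\in\mathbb R^p$ and receives all $D$ numbers $u^\top A_jv$. The estimator (1.2) uses $n$ such queries.

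**Theorem 4.4.** Let $0<\varepsilon\le1/20$ and $0<\delta\le1/16$. Consider a randomized adaptive algorithm that makes at most $n$ bilinear queries and outputs a function $\widehat\tau:\mathbb R^D\to\mathbb R$. Suppose that for every $p$ and all symmetric $A_1,\dots,A_D$, with probability at least $1-\delta$,
$$|\widehat\tau(\theta)-\operatorname{tr}K(\theta)|\le\varepsilon\operatorname{tr}K(\theta)\quad\text{whenever }K(\theta)\succeq0.$$
Then $n\ge c\,(\sqrt D+\log(1/\delta))/\varepsilon^2$.

Theorems 4.3 and 4.4 determine the query complexity in $D$, $\varepsilon$ and $\delta$ up to a constant. We next consider finite-valued functions on $[0,\infty)$ of the form

$$f(x)=\beta x+\int_{[1,\infty)}\frac{x}{x+\lambda}\,\mu(d\lambda),\tag{4.2}$$

where $\beta\ge0$ and $\mu$ is a nonnegative measure. A point mass at $\lambda=1$ gives $x/(1+x)$, and $\mu(d\lambda)=d\lambda/\lambda$ gives $\log(1+x)$.

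**Theorem 4.5.** Under Assumptions 4.1 and 4.2, let $\kappa\ge1$ and $\varepsilon,\delta\in(0,1)$. Suppose

$$n\ge C\,\frac{\sqrt D\,\big(\log^2(2D)+\log(2\kappa)\big)+\log(1/\delta)}{\varepsilon^2}.\tag{4.3}$$

Then, with probability at least $1-\delta$, the inequality in (1.3) holds simultaneously for all $f$ of the form (4.2) and all $K\in\mathcal L_+$ with $\|K\|_2\le\kappa$.

Both terms of (3.1) are nonnegative. On the event of Theorem 4.5 we therefore have $(1-\varepsilon)\ell\le\widehat\ell\le(1+\varepsilon)\ell$, which gives the following guarantee.

**Corollary 4.6.** Under the conditions of Theorem 4.5, let $\mathcal K\subseteq\{K\in\mathcal L_+:\|K\|_2\le\kappa\}$ be nonempty and compact. With probability at least $1-\delta$, for every $y$ the output of Algorithm 1 satisfies
$$\ell(\widehat K)\le\frac{1+\varepsilon}{1-\varepsilon}\,\min_{K\in\mathcal K}\ell(K).$$

**Remark 4.7.** Linearity and positivity are both needed. The nonlinear family $\{uu^\top:u\in\mathbb R^D\}$ needs at least $D$ probes, since otherwise some $u\ne0$ is orthogonal to all of them. For the linear but indefinite family $\{e_1u^\top+ue_1^\top:u\perp e_1\}$ in dimension $D+1$, the largest error relative to the nuclear norm is of order $\sqrt{D/n}$.

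**Remark 4.8.** Condition (4.3) is necessary for the estimator (1.2) up to its logarithmic factors. Indeed, $\log(I+tK)/t\to K$ as $t\downarrow0$, so the conclusion of Theorem 4.5 for log-determinants implies that of Theorem 4.3.

## 5 Proof of the Main Theory

We work with Gaussian probes until Lemma 5.7. Put $W=XX^\top/n-I$, so that $\widehat\tau_n(M)-\operatorname{tr}M=\langle M,W\rangle$. Let
$$\mathcal T=\{K\in\mathcal L_+:\operatorname{tr}K\le1\}.$$

Choose a Frobenius orthonormal basis $(B_j)$ of $\mathcal L$ and set $V=\sum_jB_j^2$. Let $H$ be the span of the eigenvectors of $V$ with eigenvalue larger than $a$, and let $R=H^\perp$. Since $\operatorname{tr}V\le D\le a^2$,

$$\dim H\le a,\qquad V_{RR}\preceq aI.\tag{5.1}$$

By rotation invariance we may treat $H$ and $R$ as coordinate blocks. Let $Z=\sum_jg_jB_j$ with independent $g_j\sim N(0,1)$. Define

$$w=\mathbb E\sup_{K\in\mathcal T}|\langle K,Z\rangle|,\qquad w_0=\mathbb E\sup_{K\in\mathcal T}|\langle K_{RH},Y_0\rangle|,$$
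$$\rho_m=\mathbb E\sup_{K\in\mathcal T}|\langle K_{RR},YY^\top-mI\rangle|.$$

Here $Y_0$ and $Y$ are standard Gaussian matrices with $\dim R$ rows, and with $\dim H$ and $m$ columns respectively. All three quantities are finite.

**Lemma 5.1.** We have $\mathbb E\|Z_{RR}\|_2\le C\sqrt a$, and
$$w\le C\sqrt a+2w_0,\qquad w_0\le\sqrt{a+\rho_a}.$$

**Lemma 5.2.** For every integer $m\ge a$, we have $\rho_m\le C\sqrt m\,(w+\sqrt a)$.

Substituting Lemma 5.2 with $m=a$ into Lemma 5.1 gives $w\le C\sqrt a+Ca^{1/4}\sqrt w$. Solving this inequality and substituting back yields

$$w\le C\sqrt a,\qquad w_0\le C\sqrt a,\qquad\rho_m\le C\sqrt{am}\quad(m\ge a).\tag{5.2}$$

The first bound is the width estimate announced in Section 1.

The next three lemmas concern, for $r\ge1$, the set
$$\mathcal P_r(\mathcal L)=\{P\in\mathcal L:0\preceq P\preceq I,\ \operatorname{tr}P\le r\}.$$
They hold for every space satisfying Assumption 4.1. In particular, they hold for $M\mathcal LM=\{MKM:K\in\mathcal L\}$ with any fixed symmetric $M$.

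**Lemma 5.3.** Let $n\ge a$ and $u\ge0$. With probability at least $1-e^{-u}$,
$$\sup_{P\in\mathcal P_r(\mathcal L)}|\langle P,W\rangle|\le Cr\,\psi\Big(\frac{a+u/r}{n}\Big).$$

The confidence parameter is divided by $r$. This will pay for a union bound over a number of sets that is exponential in $r$.

**Lemma 5.4.** For $0<\eta\le1$, the set $\mathcal P_r(\mathcal L)$ can be partitioned into at most
$$\exp\big(C\min\{ra/\eta^2,\ D\log(2/\eta)\}\big)$$
sets of spectral norm diameter at most $\eta$.

**Lemma 5.5.** Let $\mathcal A$ be a set of $p\times p$ matrices with $\|A\|_2\le C_0$ and $\|A\|_F\le C_0\sqrt r$. Suppose $\mathcal A$ is the image of a subset of $\mathcal P_r(\mathcal L)\times[0,1]$ under a map that is $C_0$-Lipschitz from the metric $\|P-P'\|_2+|t-t'|$ to the spectral norm. Then, for $u\ge0$, with probability at least $1-2e^{-u}$,
$$\sup_{A\in\mathcal A}|\langle A^\top A,W\rangle|\le C_1r\,\psi\Big(\frac{a\log^2(2D)+u/r}{n}\Big),$$
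where $C_1$ depends only on $C_0$.

Lemma 5.3 will control the linear part of an expansion of $F$, and Lemma 5.5 will control the remainder. The next lemma provides the regions on which we expand.

**Lemma 5.6.** For $r,\kappa\ge1$, the set
$$\mathcal S_r=\{K\in\mathcal L_+:\|K\|_2\le\kappa,\ \operatorname{tr}F(K)\le r\}$$
can be partitioned into at most $\exp(C_2ra\log(2\kappa))$ cells, where $C_2$ is absolute, such that $I+K\preceq2(I+K')$ whenever $K$ and $K'$ share a cell.

The last lemma passes from Gaussian probes to random signs.

**Lemma 5.7.** Let $\mathcal M$ be a bounded set of symmetric matrices and let $b\ge1$. Suppose that for Gaussian probes and all $u\ge0$,
$$\mathbb P\Big\{\sup_{M\in\mathcal M}|\langle M,W\rangle|>C_0\,\psi\Big(\frac{b+u}{n}\Big)\Big\}\le C_0e^{-u}.$$
Then, for either distribution in Assumption 4.2, the supremum is at most $C_1\psi\big((b+\log(1/\delta))/n\big)$ with probability at least $1-\delta$. Here $C_1$ depends only on $C_0$.

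*Proof of Theorem 4.3.* We have $\mathcal T=\mathcal P_1(\mathcal L)$. Lemmas 5.3 and 5.7 with $b=a$, together with (4.1), give $\sup_{K\in\mathcal T}|\langle K,W\rangle|\le\varepsilon$ with probability at least $1-\delta$. Apply this to $K/\operatorname{tr}K$ for each nonzero $K\in\mathcal L_+$. □

*Proof of Theorem 4.4.* We reduce from a covariance testing problem.

**Step 1: Queries are Gaussian samples.** Let $k=\lfloor\sqrt D\rfloor$. Symmetric $k\times k$ matrices $\Theta$ are then described by at most $D$ parameters. Let $U\in\mathbb R^{k\times p}$ have independent $N(0,\Sigma)$ columns, with $\Sigma\succ0$, and consider the family $K(\Theta)=U^\top\Theta U$. Take $p\ge2n$ so large that, with probability at least $1-\delta$,

$$(1-\varepsilon)\Sigma\preceq UU^\top/p\preceq(1+\varepsilon)\Sigma.\tag{5.3}$$

The probability of (5.3) does not depend on $\Sigma$.

The answer to a query $(u,v)$ is determined by $Uu$ and $Uv$. Apply Gram–Schmidt to the query vectors, padding if necessary. All answers are then determined by $Uv_1,\dots,Uv_N$, where $N=2n$ and the $v_i$ are adaptively chosen orthonormal vectors.

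Given the past, $\Sigma^{-1/2}U$ restricted to the orthogonal complement of $v_1,\dots,v_{i-1}$ is still standard Gaussian. Hence the $Uv_i$ are independent $N(0,\Sigma)$ vectors. The output is a function of these vectors and the internal randomness of the algorithm.

**Step 2: Uniform estimation gives a test.** Let $h=10\varepsilon\le1/2$ and $\mathcal Z=\{\pm k^{-1/2}\}^k$. We test $\Sigma=I$ against $\Sigma=I+hzz^\top$ with $z\in\mathcal Z$, rejecting when
$$\max_{z\in\mathcal Z}\widehat\tau(zz^\top)/p>(1+\varepsilon)^2.$$
Note that $K(zz^\top)\succeq0$, that $\operatorname{tr}K(zz^\top)=z^\top UU^\top z$, and that $(1-\varepsilon)^2(1+h)>(1+\varepsilon)^2$. By (5.3), the test errs with probability at most $2\delta$ under each hypothesis.

**Step 3: The test needs many samples.** Let $z,z'$ be independent and uniform on $\mathcal Z$, and suppose $Nh^2\le k/8$. By Gaussian integration, the $\chi^2$ divergence of the mixed alternative from the null satisfies
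$$1+\chi^2=\mathbb E\big(1-h^2\langle z,z'\rangle^2\big)^{-N/2}\le\mathbb Ee^{Nh^2\langle z,z'\rangle^2}\le\Big(1-\frac{2Nh^2}{k}\Big)^{-1/2}\le\frac2{\sqrt3}.$$
The second inequality holds because the even moments of $\sqrt k\,\langle z,z'\rangle$ are at most those of $N(0,1)$.

The total variation distance is thus at most $\sqrt{\chi^2}/2<1/4$. This contradicts the existence of a test whose two error probabilities sum to at most $4\delta\le1/4$. Hence $N>k/(8h^2)$.

For one fixed $z$, the Kullback–Leibler divergence of the alternative from the null is $N(h-\log(1+h))/2\le Nh^2/4$. The two error probabilities of any test sum to at least $e^{-\mathrm{KL}}/2$ (Tsybakov, 2009, Lemma 2.6). Since $\delta\le1/16$, we obtain
$$N\ge4h^{-2}\log\frac1{8\delta}\ge h^{-2}\log\frac1\delta.$$
Averaging the two lower bounds on $N$ proves the theorem. □

*Proof of Theorem 4.5.* Put $b=a(\log^2(2D)+\log(2\kappa))$, so that $b\ge a$. Fix $u\ge0$, and let the probes be Gaussian in the first three steps.

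**Step 1: One cell.** Fix $r\ge1$, a cell from Lemma 5.6, and a member $K_0$ of that cell. For $K$ in the cell, put
$$M=(I+K_0)^{-1/2},\qquad Q=MKM,\qquad\Delta=Q-F(K_0).$$
Then $I+\Delta=M(I+K)M$. The cell property gives

$$\tfrac12I\preceq I+\Delta\preceq2I,\qquad0\preceq Q\preceq2I,\qquad\operatorname{tr}Q\le2\operatorname{tr}F(K)\le2r.\tag{5.4}$$

We have $(I+K)^{-1}=M(I+\Delta)^{-1}M$ and $(I+\Delta)^{-1}=I-\Delta+\Delta(I+\Delta)^{-1}\Delta$. Together with $M^2=I-F(K_0)$, these give the exact expansion

$$F(K)=F(K_0)^2+M^2KM^2-A^\top A,\qquad A=(I+\Delta)^{-1/2}\Delta M.\tag{5.5}$$

We bound the three terms separately.

- The first term is a fixed positive semidefinite matrix of norm at most one and trace at most $r$. Lemma 5.3 applies to its span.
- Half of the second term lies in $\mathcal P_r(M^2\mathcal LM^2)$, by (5.4) and $\|M\|_2\le1$. Lemma 5.3 applies again.
- The matrix $A$ is a function of $Q/2\in\mathcal P_r(M\mathcal LM)$. By (5.4) and Lemma C.5, this function has an absolute Lipschitz constant. Also $\|A\|_2\le C$ and $\|A\|_F\le\sqrt2\,(\|Q\|_F+\|F(K_0)\|_F)\le C\sqrt r$. Hence Lemma 5.5 applies.

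For any $u'\ge0$, it follows that with probability at least $1-4e^{-u'}$, every $K$ in the cell satisfies

$$|\langle F(K),W\rangle|\le Cr\,\psi\Big(\frac{a\log^2(2D)+u'/r}{n}\Big).\tag{5.6}$$

**Step 2: All cells.** For $r=1,2,4,\dots$, apply (5.6) to every cell of $\mathcal S_r$ with $u'=r(C_2a\log(2\kappa)+u+1)$. The total failure probability is at most
$$4\sum_{i\ge0}e^{-2^i(u+1)}\le4e^{-u}.$$
If $\operatorname{tr}F(K)>1/2$, choose $r$ with $r/2<\operatorname{tr}F(K)\le r$. We obtain

$$|\langle F(K),W\rangle|\le C\,\psi\Big(\frac{b+u}{n}\Big)\operatorname{tr}F(K).\tag{5.7}$$

**Step 3: Small matrices.** Suppose $0<\operatorname{tr}F(K)\le1/2$. Then $\|K\|_2\le1$, so $t=\operatorname{tr}K\le2\operatorname{tr}F(K)\le1$. With $P=K/t\in\mathcal P_1(\mathcal L)$,
$$F(K)=tP-t^2A^\top A,\qquad A=P(I+tP)^{-1/2}.$$
Here $\|A\|_F\le1$, and $A$ is Lipschitz in $(P,t)$ by Lemma C.5. Lemmas 5.3 and 5.5 with $r=1$ give (5.7) for all such $K$, outside an event of probability $3e^{-u}$.

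**Step 4: General probes and general $f$.** Apply Lemma 5.7 to the set of matrices $F(K)/\operatorname{tr}F(K)$ with $K\in\mathcal L_+$ and $0<\|K\|_2\le\kappa$. By (4.3), with probability at least $1-\delta$, all these $K$ satisfy
$$|\langle F(K),W\rangle|\le\varepsilon\operatorname{tr}F(K).$$

On this event the same inequality holds for $F(K/\lambda)=K(K+\lambda I)^{-1}$, for every $\lambda\ge1$. Multiplying by $\lambda$ and letting $\lambda\to\infty$ gives it for $K$ itself. Integrating these inequalities as in (4.2) finishes the proof. □

## 6 Conclusions

Uniform trace estimation over the positive semidefinite members of a $D$-dimensional linear family has bilinear query complexity $\Theta\big((\sqrt D+\log(1/\delta))/\varepsilon^2\big)$, and the Girard–Hutchinson estimator attains it. The same dependence on $D$ holds for regularized log-determinants up to logarithmic factors. We do not know whether those factors are necessary. The optimal complexity under full matrix-vector queries is also left open.

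## A Proof of Technical Lemmas in Section 5

Write $\bar B_j=(B_j)_{RR}$ and $\bar V=\sum_j\bar B_j^2$. Since $\bar B_j^2\preceq(B_j^2)_{RR}$, (5.1) gives

$$\bar V\preceq aI,\qquad\operatorname{tr}\bar V\le D\le a^2.\tag{A.1}$$

We use two auxiliary lemmas, proved in Appendix B.

**Lemma A.1.** Let $U$ be a centered Gaussian matrix with covariance at most $I$, and let $b\ge1$. If
$$\|\mathbb EUU^\top\|_2\le b,\qquad\|\mathbb EU^\top U\|_2\le b,\qquad\mathbb E\|U\|_F^2\le b^2,$$
then $\mathbb E\|U\|_2^2\le Cb$.

**Lemma A.2.** If $Y$ is a standard Gaussian matrix with $\dim R$ rows and $m\ge a$ columns, then
$$\mathbb E\|Y^\top\bar VY\|_2\le5am,\qquad\mathbb E\Big\|\sum_j\bar B_jYY^\top\bar B_j\Big\|_2\le3am.$$

### A.1 Proof of Lemma 5.1

By orthonormality, $Z$ and each of its blocks have covariance at most $I$. Lemmas C.1 and C.2 give $\mathbb E\|Z_{HH}\|_2\le2\sqrt a$. Since $\mathbb EZ_{RR}^2=\bar V$, Lemma A.1 and (A.1) give $\mathbb E\|Z_{RR}\|_2\le C\sqrt a$.

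For $K\in\mathcal T$,
$$|\langle K,Z\rangle|\le\|Z_{HH}\|_2+\|Z_{RR}\|_2+2|\langle K_{RH},Z_{RH}\rangle|.$$
Comparing $Z_{RH}$ with $Y_0$ by Lemma C.1 yields $w\le C\sqrt a+2w_0$.

To bound $w_0$, factor $K=S^\top S$ with $S=[S_H,S_R]$. Since $\|S_H\|_F^2=\operatorname{tr}K_{HH}\le1$,
$$|\langle K_{RH},Y_0\rangle|=|\langle S_H,S_RY_0\rangle|\le\|S_RY_0\|_F=\langle K_{RR},Y_0Y_0^\top\rangle^{1/2}.$$
Appending independent Gaussian columns to $Y_0$ until it has $a$ columns can only increase the right side. Jensen's inequality then gives $w_0\le\sqrt{a+\rho_a}$. □

### A.2 Proof of Lemma 5.2

Let $Y'$ be an independent copy of $Y$. By Lemma C.1,

$$\rho_m\le2\,\mathbb E\sup_{K\in\mathcal T}|\langle K_{RR}Y,Y'\rangle|.\tag{A.2}$$

Condition on $Y$, and define a linear map on $\mathcal L$ by $\Gamma K=K_{RR}Y$. Let $\Pi$ be the orthogonal projection, in the space of $\dim R\times m$ matrices, onto the eigenspaces of $\Gamma\Gamma^*$ with eigenvalue larger than $m$. Put $U=\Pi Y'$, so that
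$$\langle K_{RR}Y,Y'\rangle=\langle K,\Gamma^*(I-\Pi)Y'\rangle+\langle K_{RR}Y,U\rangle.$$

The Gaussian vector $\Gamma^*(I-\Pi)Y'\in\mathcal L$ has covariance at most $mI$. By Lemma C.1, the expected supremum of the absolute value of the first term is at most $\sqrt m\,w$.

For the second term, $U$ has conditional covariance $\Pi$, which satisfies
$$\Pi\preceq I,\qquad\operatorname{rank}\Pi\le D,\qquad\Pi\preceq\Gamma\Gamma^*/m.$$
The operator $\Gamma\Gamma^*$ is the conditional covariance of $\sum_jg_j\bar B_jY$. Therefore $\mathbb E[\|U\|_F^2\mid Y]\le a^2$ and
$$\mathbb E[U^\top U\mid Y]\preceq\frac1mY^\top\bar VY,\qquad\mathbb E[UU^\top\mid Y]\preceq\frac1m\sum_j\bar B_jYY^\top\bar B_j.$$
Apply Lemma A.1 conditionally, with $b$ equal to $a$ plus the spectral norms of these two upper bounds. Averaging over $Y$ with Lemma A.2 gives $\mathbb E\|U\|_2^2\le Ca$.

For $K\in\mathcal T$, positivity gives
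$$\|K_{RR}Y\|_*\le\|K_{RR}^{1/2}\|_F\,\|K_{RR}^{1/2}Y\|_F\le\langle K_{RR},YY^\top\rangle^{1/2}.$$
By trace duality and the Cauchy–Schwarz inequality,
$$\mathbb E\sup_{K\in\mathcal T}|\langle K_{RR}Y,U\rangle|\le C\sqrt{a(m+\rho_m)}.$$
Now (A.2) reads $\rho_m\le2\sqrt m\,w+C\sqrt{a(m+\rho_m)}$. This implies $\rho_m\le C(\sqrt m\,w+\sqrt{am}+a)$, and $a\le\sqrt{am}$. □

### A.3 Proof of Lemma 5.3

Split the rows of $X$ into $X_H$ and $X_R$. We bound the contribution of each block to $\mathbb E\sup_{\mathcal T}|\langle K,nW\rangle|$.

- The $HH$ block contributes at most $\mathbb E\|X_HX_H^\top-nI\|_2\le C\sqrt{an}$.
- The $RR$ block contributes $\rho_n$.
- Given $X_H$, the matrix $X_RX_H^\top$ is Gaussian with covariance at most $\|X_H\|_2^2I$. The two off-diagonal blocks therefore contribute at most $2w_0\,\mathbb E\|X_H\|_2\le4w_0\sqrt n$.

By (5.2),

$$\mathbb E\sup_{K\in\mathcal T}|\langle K,W\rangle|\le C\sqrt{a/n}.\tag{A.3}$$

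Define
$$\zeta=\sup_{P\in\mathcal P_r(\mathcal L)}\Big|\|P^{1/2}X\|_F-\sqrt{n\operatorname{tr}P}\Big|.$$
For $P\ne0$, the expression inside the supremum is at most
$$\frac{n|\langle P,W\rangle|}{\sqrt{n\operatorname{tr}P}}\le\sqrt{nr}\,\sup_{K\in\mathcal T}|\langle K,W\rangle|.$$
Thus $\mathbb E\zeta\le C\sqrt{ra}$ by (A.3).

Since $P\preceq I$, the variable $\zeta$ is a 1-Lipschitz function of $X$. Hence $\zeta\le C\sqrt{ra}+\sqrt{2u}$ with probability at least $1-e^{-u}$. The claim follows from $n|\langle P,W\rangle|\le\zeta(\zeta+2\sqrt{nr})$. □

### A.4 Proof of Lemma 5.4

The bound $CD\log(2/\eta)$ is the volume bound in Lemma C.3. It implies the other bound when $r\ge a$, so assume $r<a$. It suffices to obtain diameter $C\eta$, because $\eta$ can then be rescaled. First suppose $\eta\ge\eta_0:=\sqrt{r/a}$.

By (5.2), the set $\mathcal P_r(\mathcal L)\subseteq r\mathcal T$ has Gaussian width at most $Cr\sqrt a$. Sudakov's inequality covers it by $\exp(Cra/\eta^2)$ Frobenius balls in $\mathcal L$ of radius $\eta\sqrt r$.

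Apply the dual Sudakov inequality to each ball, with the seminorm $P\mapsto\|P_{RR}\|_2$. Its Gaussian mean is at most $C\sqrt a$ by Lemma 5.1. Each ball splits into at most
$$\exp(C\eta^2r\cdot a/\eta^4)=\exp(Cra/\eta^2)$$
pieces, on each of which $P_{RR}$ varies by at most $\eta^2$ in spectral norm.

Fix a nonempty piece of $\mathcal P_r(\mathcal L)$ obtained in this way, and a member $P_0$ of it. Let $H'$ be spanned by $H$ and the eigenvectors of $(P_0)_{RR}$ with eigenvalue larger than $\eta^2$. Then $\dim H'\le a+r/\eta^2\le2a$. Let $E$ be the orthogonal projection onto $H'$.

For $P$ in the piece and any unit vector $v\perp H'$, we have $v^\top Pv\le2\eta^2$. Since $0\preceq P\preceq I$, this gives $\|P(I-E)\|_2\le\sqrt2\,\eta$, and therefore
$$\|P-EPE\|_2\le2\sqrt2\,\eta.$$

The matrices $EPE$ lie in the Frobenius ball of radius $\sqrt r$ in the space of symmetric matrices on $H'$. A standard Gaussian element of that space has expected spectral norm at most $C\sqrt a$. A second use of the dual Sudakov inequality splits the piece into $\exp(Cra/\eta^2)$ sets on which $EPE$ varies by at most $\eta$. These sets have diameter at most $C\eta$. Multiplying the three counts proves the claim for $\eta\ge\eta_0$.

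For $\eta<\eta_0$, refine the partition at scale $\eta_0$ using the volume bound. The logarithm of the number of sets is at most
$$Ca^2+D\log(C\eta_0/\eta)\le Ca^2\eta_0^2/\eta^2=Cra/\eta^2.\qquad\square$$

### A.5 Proof of Lemma 5.5

Constants in this proof may depend on $C_0$. Let $N(\eta)$ be the spectral norm covering number of $\mathcal A$. Lemma 5.4 and a grid on $[0,1]$ give, for $\eta\le1$,
$$\log N(\eta)\le C\min\{ra/\eta^2,\ D\log(2/\eta)\}.$$
Using the second bound below $\eta=1/(2D)$ and the first bound above it,
$$\int_0^{C_0}\sqrt{\log N(\eta)}\,d\eta\le C\sqrt{ra}\,\log(2D).$$

Apply Lemma C.4 to the matrices $n^{-1/2}(I_n\otimes A)$, acting on the stacked probes. Their centered quadratic forms are $\langle A^\top A,W\rangle$. The parameters in that lemma satisfy
$$d_F\le C\sqrt r,\qquad d_2\le C/\sqrt n,\qquad J\le C\sqrt{ra/n}\,\log(2D).$$
The resulting bound is at most $C\big(J^2+J\sqrt r+\sqrt{r(1+u)/n}+u/n\big)$, which implies the claim. □

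### A.6 Proof of Lemma 5.6

Call a cell *$\lambda$-fine* if $K+\lambda I\preceq2(K'+\lambda I)$ for all $K,K'$ in it. The whole set $\mathcal S_r$ is $\lambda$-fine for $\lambda=2^{\lceil\log_2\kappa\rceil}$. It suffices to show that, for $\lambda\ge1$, a $2\lambda$-fine cell splits into at most $\exp(Cra)$ cells that are $\lambda$-fine.

Choose $K_0$ in a $2\lambda$-fine cell. Put $M=(K_0+2\lambda I)^{-1/2}$ and $P(K)=MKM/2$. Fineness gives $0\preceq P(K)\preceq I$ and
$$\operatorname{tr}P(K)\le\operatorname{tr}\big(K(K+2\lambda I)^{-1}\big)\le\operatorname{tr}F(K)\le r.$$
Apply Lemma 5.4 to $M\mathcal LM$ with $\eta=1/8$. This gives at most $\exp(Cra)$ subcells. For $K,K'$ in the same subcell,
$$K-K'\preceq\tfrac14(K_0+2\lambda I)\preceq\tfrac12(K'+2\lambda I)\preceq K'+\lambda I.$$
Each subcell is therefore $\lambda$-fine. After $\lceil\log_2\kappa\rceil$ rounds we reach $\lambda=1$. □

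### A.7 Proof of Lemma 5.7

Let $\varphi(N)=\sup_{M\in\mathcal M}|\langle M,N\rangle|$. This seminorm depends only on the symmetric part of $N$. For Gaussian probes and $q\ge1$, integrating the assumed tail bound gives

$$\|\varphi(W)\|_{L_q}\le C_1\,\psi\big((b+q)/n\big).\tag{A.4}$$

Now let $X,X'$ be independent sign matrices. Let $E$ be a diagonal matrix with independent entries uniform on $\{0,1\}$. Since $XX^\top-nI$ has zero diagonal,
$$XX^\top-nI=4\,\mathbb E_E\big[EXX^\top(I-E)\big].$$
For fixed $E$, the matrix in brackets has the same law as $EXX'^\top(I-E)$. The latter is the conditional expectation of $XX'^\top$ given $EX$ and $(I-E)X'$.

Moreover, if $X,X'$ are the entrywise signs of independent standard Gaussian matrices $G,G'$, then $XX'^\top=(\pi/2)\,\mathbb E[GG'^\top\mid X,X']$. Jensen's inequality and Lemma C.1 give
$$\|\varphi(XX^\top-nI)\|_{L_q}\le4\|\varphi(XX'^\top)\|_{L_q}\le2\pi\|\varphi(GG'^\top)\|_{L_q}\le2\pi\|\varphi(GG^\top-nI)\|_{L_q}.$$
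Thus (A.4) also holds for sign probes, with a larger constant. Markov's inequality with $q=\max\{1,\log(1/\delta)\}$ completes the argument. □

## B Proof of Auxiliary Lemmas in Appendix A

### B.1 Proof of Lemma A.1

Let $U'$ be an independent copy of $U$, and put $x^2=\mathbb E\|U\|_2^2$. By Lemma C.1,
$$x^2\le b+\mathbb E\|U^\top U-\mathbb EU^\top U\|_2\le b+2\,\mathbb E\|U^\top U'\|_2.$$
Let $E$ project onto the top $s=\lceil b\rceil$ left singular vectors of $U$, with $E=I$ if $U$ has fewer than $s$ rows. Then $\|(I-E)U\|_2\le\|U\|_F/\sqrt s$, so
$$\|U^\top U'\|_2\le\|U\|_2\,\|EU'\|_2+\frac{\|U\|_F}{\sqrt s}\,\|U'\|_2.$$

Condition on $U$. For a fixed unit vector $v$, the variable $\|U'^\top v\|_2$ has mean at most $\sqrt b$. It is a 1-Lipschitz function of a standard Gaussian vector, because $U'$ has covariance at most $I$. The unit sphere of the range of $E$ has a $1/2$-net with at most $5^s$ points. Lemma C.2 therefore gives
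$$\mathbb E\big[\|EU'\|_2\mid U\big]\le2\big(\sqrt b+\sqrt{2s\log5}\big)\le C\sqrt b.$$
Since $\mathbb E\|U\|_F\le b$, we obtain $x^2\le b+C\sqrt b\,x$. Hence $x^2\le Cb$. □

### B.2 Proof of Lemma A.2

The map $Y\mapsto\|\bar V^{1/2}Y\|_2$ is $\sqrt a$-Lipschitz. Lemma C.2 and (A.1) give
$$\mathbb E\|\bar V^{1/2}Y\|_2^2\le(\sqrt D+\sqrt{am})^2+a\le5am,$$
which is the first claim.

For the second, put $S=YY^\top-mI$. Its entries satisfy $\mathbb ES_{ij}S_{kl}=m(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})$. For any fixed square matrix $M$, it follows that
$$\mathbb E\operatorname{tr}(SMSM^\top)=m\big(\operatorname{tr}(M^2)+(\operatorname{tr}M)^2\big)\le m\big(\|M\|_F^2+(\operatorname{tr}M)^2\big).$$
Take $M=\bar B_j\bar B_l$ and sum over $j,l$:
$$\mathbb E\Big\|\sum_j\bar B_jS\bar B_j\Big\|_F^2\le m\Big(\operatorname{tr}(\bar V^2)+\sum_{j,l}\langle\bar B_j,\bar B_l\rangle^2\Big).$$

By (A.1), $\operatorname{tr}(\bar V^2)\le aD$. Bessel's inequality for the basis $(B_j)$ gives $\sum_j\langle\bar B_j,\bar B_l\rangle^2\le\|\bar B_l\|_F^2\le1$. The right side is therefore at most $2maD\le2a^2m^2$. Finally,
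$$\mathbb E\Big\|\sum_j\bar B_jYY^\top\bar B_j\Big\|_2\le m\|\bar V\|_2+\sqrt2\,am\le3am.\qquad\square$$

## C Additional Auxiliary Lemmas

**Lemma C.1** (Comparison and decoupling).

(i) If $\xi,\xi'$ are centered Gaussian vectors with $\operatorname{Cov}\xi\preceq\operatorname{Cov}\xi'$, then $\mathbb E\varphi(\xi)\le\mathbb E\varphi(\xi')$ for every convex $\varphi$.

(ii) Let $g,g'$ be independent copies of a centered Gaussian vector. Let $B$ be a symmetric bilinear map, $\varphi$ a seminorm on its target space, and $q\ge1$. Then
$$\|\varphi(B(g,g'))\|_{L_q}\le\|\varphi(B(g,g)-\mathbb EB(g,g))\|_{L_q}\le2\|\varphi(B(g,g'))\|_{L_q}.$$

Part (i) follows by adding an independent Gaussian vector to $\xi$ and using Jensen's inequality. For (ii), $B(g,g)-B(g',g')=B(g+g',g-g')$ has the law of $2B(g,g')$. The two bounds then follow from the triangle inequality and Jensen's inequality.

**Lemma C.2** (Gaussian estimates; Ledoux and Talagrand, 1991; Vershynin, 2018). A 1-Lipschitz function $h$ of a standard Gaussian vector satisfies $\mathbb Ee^{s(h-\mathbb Eh)}\le e^{s^2/2}$ for all real $s$. In particular, $\operatorname{Var}h\le1$ and $\mathbb P\{h>\mathbb Eh+\sqrt{2u}\}\le e^{-u}$. If $Y$ is a $k\times m$ standard Gaussian matrix and $M$ is fixed, then
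$$\mathbb E\|MY\|_2\le\|M\|_F+\sqrt m\,\|M\|_2,\qquad\mathbb E\|YY^\top-mI\|_2\le C(\sqrt{km}+k).$$

**Lemma C.3** (Covering bounds; Ledoux and Talagrand, 1991; Vershynin, 2018). Let $g$ be standard Gaussian in a $d$-dimensional Euclidean space.

(i) (Sudakov.) A bounded set $T$ is covered by at most $\exp\big(C(\mathbb E\sup_{t\in T}\langle t,g\rangle)^2/\eta^2\big)$ Euclidean balls of radius $\eta$.

(ii) (Dual Sudakov.) For a seminorm $\varphi$, a Euclidean ball of radius $s$ is covered by at most $\exp\big(Cs^2(\mathbb E\varphi(g))^2/\eta^2\big)$ sets of $\varphi$-diameter at most $\eta$.

(iii) (Volume.) In any norm, a ball of radius $s$ is covered by at most $(1+4s/\eta)^d$ sets of diameter at most $\eta$.

**Lemma C.4** (Krahmer et al., 2014, Theorem 3.1, combined with Dudley's bound). Let $\mathcal A$ be a bounded set of matrices with spectral norm covering numbers $N(\eta)$. Put
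$$d_F=\sup_{A\in\mathcal A}\|A\|_F,\qquad d_2=\sup_{A\in\mathcal A}\|A\|_2,\qquad J=\int_0^{d_2}\sqrt{\log N(\eta)}\,d\eta.$$
For a standard Gaussian vector $g$ and $u\ge0$, with probability at least $1-2e^{-u}$,
$$\sup_{A\in\mathcal A}\big|\|Ag\|_2^2-\|A\|_F^2\big|\le C\big(J(J+d_F)+d_Fd_2+\sqrt u\,d_2(J+d_F)+ud_2^2\big).$$

**Lemma C.5.** If $A,B\succeq I/2$, then $\|A^{-1/2}-B^{-1/2}\|_2\le\sqrt2\,\|A-B\|_2$.

This follows from $A^{-1/2}=\pi^{-1}\int_0^\infty(A+sI)^{-1}s^{-1/2}\,ds$ and the resolvent identity.
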